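# A Necessary and Sufficient Condition for Decentralized Measurement Feedback Stabilization of Uncertain Integrator Networks via Control Vector Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a network of integrator chains with uncertain interconnections can be stabilized by measurement feedback. Each chain measures its first state and any prescribed set of its other states. The interconnections obey monomial growth bounds with an arbitrary pattern, and may contain unknown bounded delays. Stability means input-to-state stability with respect to disturbances and sensor noise, with a gain independent of the delay. It is shown that the network can be stabilized for every interconnection strength if and only if three linear programs are feasible. Necessity holds for all well-posed centralized controllers. Sufficiency is proved by constructing a continuous decentralized dynamic controller together with a global output control vector Lyapunov function. Two of the programs decide whether some positive strength can be tolerated. When it can, a further program gives the largest tolerable strength up to a factor which, for linear growth, depends only on the length of the longest chain. Two examples illustrate the test.

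## 1. Introduction

Vector Lyapunov functions [2, 17] reduce the stability analysis of a large-scale system to one inequality for each subsystem and the analysis of a monotone comparison system. Small-gain theorems [4] serve the same purpose, and certificates of this kind can now be sought numerically [10, 24]. Their use in feedback design was developed by Nersesov and Haddad [13] and by Karafyllis and Jiang [8].

Xu and Ugrinovskii [21] introduced output control vector Lyapunov functions (OCVLFs). They proved that such a function yields a decentralized measurement feedback, which is explicit under an additional dissipation condition. The function and its comparison system are assumed to be given. This leaves two basic questions. Which systems have an OCVLF, and how is it found? If the method fails, could some other controller, possibly a centralized one, succeed? No efficient answer can be expected for static feedback of general plants, since that problem is NP-hard even for linear systems [11]. We answer both questions for dynamic feedback and a standard model of decentralized control: integrator chains whose interconnections are known only through growth bounds.

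Many sufficient conditions are available for this model. Patterns that can be stabilized at any strength by decentralized state feedback were found in [7, 16, 22]. Output feedback designs cover triangular linear growth [5, 15], and power growth by homogeneous domination [14] or homogeneity in the bi-limit [1].

Less is known about necessity. Wei [20] characterized the patterns for which a single linear chain is quadratically stabilizable by linear state feedback. Hashimoto and Amemiya [6] studied controllability and observability for all parameter values, and Mazenc, Praly and Dayawansa [12] gave examples in which fast growth prevents global output feedback stabilization. Exact conditions for linear plants with given uncertainty bounds appear in [9, 19]. We know of no earlier exact test for nonlinear networks with a general interconnection pattern and general sensor locations.

The main contribution of this paper is such a test. It concerns monomial growth bounds, and input-to-state stability with respect to disturbances and sensor noise with a gain independent of the interconnection delay. In this setting we prove the following.

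- Two linear programs decide whether any positive interconnection strength can be tolerated. A third decides whether every strength can.
- If centralized controllers can tolerate every strength, then so can continuous decentralized controllers of the same order as the plant, certified by an OCVLF. They are constructed by a finite recursion, without a partition of unity.
- When the tolerable strength is positive and finite, the OCVLF design is optimal among all centralized controllers up to a factor independent of the interconnection coefficients. For linear growth, the factor is also independent of the number of subsystems and of the pattern.

The proof rests on one observation. On a logarithmic scale, the disturbances that a chain can reject are bounded by the convex envelope of its state amplitudes. The disturbances can in turn hide states as large as their own concave envelope between two consecutive sensors. A straight line must therefore fit between the two envelopes, and this line supplies the weights of an observer.

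Section 2 states the problem. Section 3 proves necessity, constructs the controller and derives the test. Section 4 contains two examples, and Section 5 concludes.

*Notation.* $\|f\|_S$ is the essential supremum of $|f|$ on an interval $S$, or $|f(t)|$ if $S=\{t\}$. Vectors carry the maximum norm. For nonnegative vectors $P,p$ we write $P^p=\prod_aP_a^{p_a}$, with $0^0=1$, and $|p|_1=\sum_ap_a$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A map $\Lambda$ is quasimonotone if $\Lambda_i(z)$ is nondecreasing in $z_j$ for $j\ne i$. For a function $U$ and a velocity $\dot z$, we write $\dot U=\nabla U\cdot\dot z$.

## 2. Problem Formulation

Consider $N$ subsystems

$$
\mathscr S_i:\quad
\begin{cases}
\dot x_{ik}=x_{i,k+1}+w_{ik}+d_{ik}, & k=1,\dots,n_i,\\
y_{im}=x_{im}+\nu_{im}, & m\in\mathcal M_i,
\end{cases}
\tag{1}
$$

where $x_{i,n_i+1}=u_i$ is the control input, $w$ is the interconnection, $d$ is a disturbance and $\nu$ is sensor noise. The sensor set satisfies $1\in\mathcal M_i\subseteq\{1,\dots,n_i\}$. All signals are measurable and locally bounded. Let $I=\{(i,k):1\le i\le N,\ 1\le k\le n_i+1\}$.

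The interconnection is described by a finite set $\mathcal E$ of *terms*. A term $e$ consists of an equation $(i_e,k_e)$ with $k_e\le n_{i_e}$, an exponent $p_e\in\mathbb R_+^I\setminus\{0\}$ and a coefficient $c_e>0$. A solution is *admissible with delay $\tau\ge0$* if, for almost all $t\ge0$,

$$
|w_{ik}(t)|\le\max_{e:\,(i_e,k_e)=(i,k)}c_e\prod_{(j,l)\in I}\|x_{jl}\|_{[t-\tau,t]}^{\,p_{e,jl}}.
\tag{2}
$$

An empty maximum is zero. Put $\bar n=\max_i n_i$ and $\bar p=\max_e|p_e|_1$. We speak of *linear growth* if $|p_e|_1=1$ for all $e$.

**Remark 1.** No triangular or matching structure is imposed. A term may involve unmeasured states and inputs of any subsystem, including its own. A bound by a sum of monomials reduces to (2) after a change of coefficients. The assumption $1\in\mathcal M_i$ cannot be dropped, because $x_{i1}$ would then be unobservable for $w=0$.

**Problem 1 (Decentralized stabilization).** Find controllers

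$$
\dot{\hat x}_i=F_i(\hat x_i,y_i),\qquad u_i=\alpha_i(\hat x_i),\qquad \hat x_i\in\mathbb R^{n_i},
\tag{3}
$$

with $F_i,\alpha_i$ continuous and zero at the origin, and a function $\gamma\in\mathcal K_\infty$, with the following property. For each $\tau\ge0$ there is $\mu_\tau\in\mathcal{KL}$ such that every closed-loop solution that is admissible with delay $\tau$ satisfies

$$
|(x,\hat x)(t)|\le\mu_\tau\big(\|(x,\hat x)\|_{[-\tau,0]},t\big)+\gamma\big(\|(d,\nu)\|_{[0,t]}\big).
\tag{4}
$$

Here $x$ is the plant state, the initial history is continuous, and $u_i=\alpha_i(\hat x_i)$ also on $[-\tau,0]$.

Our necessary conditions concern a weaker objective and a much larger class of controllers. A *centralized controller* is any rule specifying which pairs of signals $(y,u)$ may occur on intervals $[0,T]$. A *run* is a solution of (1) on some $[0,T]$ that obeys this rule and starts from rest, meaning that $x(0)=0$ and all signals vanish for $t<0$. We require only well-posedness: every run, including the trivial one with $T=0$, can be extended to any longer interval for any prescribed bounded continuation of $(w,d,\nu)$. The controller may be nonlinear, discontinuous, time-varying or infinite-dimensional.

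**Problem 2 (Centralized disturbance attenuation).** Find a centralized controller and $\gamma\in\mathcal K_\infty$ such that every run that is admissible with some delay satisfies

$$
\|x_{ik}\|_{[0,T]}\le\gamma\big(\|(d,\nu)\|_{[0,T]}\big)\qquad\text{for all }(i,k)\in I.
$$

A solution of Problem 1, started at $\hat x=0$, solves Problem 2. The bound follows from (4) and the continuity of $\alpha_i$. Well-posedness follows from Carathéodory's existence theorem and from (4), with the prescribed $w$ absorbed into $d$.

## 3. Measurement Feedback Stabilizability and Decentralized Design

### 3.1. Preliminaries

We first state the certificate to be constructed and the linear programs.

**Definition 1.** The controller (3) is *certified by an OCVLF* if there exist positive definite, proper $C^1$ functions $Z_i(x_i,\hat x_i)$ and a locally Lipschitz quasimonotone map $\Lambda:\mathbb R_+^N\to\mathbb R^N$ with $\Lambda(0)=0$ such that:

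(i) the origin of $\dot z=\Lambda(z)$ is globally asymptotically stable in $\mathbb R^N_+$;

(ii) for $d=\nu=0$, at every nonzero closed-loop state and for every $w$ allowed by (2) with $\tau=0$,

$$
\dot Z_i<\Lambda_i(Z),\qquad i=1,\dots,N.
\tag{5}
$$

For a smooth admissible interconnection $w(x)$, this makes $Z$ an OCVLF in the sense of [21, Definition 2], on every ball, for the plant extended by the controller states. The extended subsystems have outputs $(y_i,\hat x_i)$ and inputs $(u_i,\dot{\hat x}_i)$.

A *segment* of $\mathscr S_i$ is a set $J=\{m,\dots,m'\}$, where $m<m'$ are consecutive elements of $\mathcal M_i\cup\{n_i+1\}$. Segments of different subsystems are regarded as distinct. For a term $e$, let $J_e$ be the segment of $\mathscr S_{i_e}$ that contains both $k_e$ and $k_e+1$.

**Definition 2.** A *profile* $\pi$ consists of a vector $\xi\in\mathbb R^I$ and a sequence $(\eta_{Jk})_{k\in J}$ for each segment $J$, such that:

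(i) $\xi_{ik}$ is convex in $k$ for each $i$;

(ii) $\eta_{Jk}$ is affine in $k$, and $\eta_{Jk}\le\xi_{ik}$ for $k\in J$ when $J$ is a segment of $\mathscr S_i$.

The numbers $\xi_{ik},\eta_{Jk}$ are the *entries* of $\pi$. The *slack* of a term $e$ is

$$
\sigma_e(\pi)=\eta_{J_e,k_e+1}-\langle p_e,\xi\rangle .
\tag{6}
$$

Profiles form a polyhedral cone, and the slacks are linear functions.

**Condition 1.** There are profiles $\pi^+$ and $\pi^-$ with nonnegative slacks such that all entries of $\pi^+$ are positive and all entries of $\pi^-$ are negative.

**Condition 2.** There is a profile whose slacks are all positive.

We also define

$$
\kappa(c)=\sup\{\kappa>0:\ \text{some profile has }\sigma_e\ge\log(\kappa c_e)\text{ for all }e\}\in(0,\infty].
\tag{7}
$$

Clearly $\kappa(\lambda c)=\kappa(c)/\lambda$. Since profiles can be multiplied by positive numbers, $\kappa(c)=\infty$ if and only if Condition 2 holds.

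**Remark 2.** By homogeneity, "positive" and "negative" may be replaced by "$\ge1$" and "$\le-1$". Conditions 1 and 2 are thus three linear feasibility problems, decidable in polynomial time for rational exponents. The quantity $\log\kappa(c)$ is the value of a linear program.

The rest of this subsection prepares the controller design. Fix $r\in(0,1/3]$. A *scale* is a $C^1$ function $A:(0,\infty)\to(0,\infty)$ with

$$
r\le vA'(v)/A(v)\le 1/3,
$$

extended to an odd homeomorphism of $\mathbb R$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on $r$ and the dimension, and **not on the particular scales**. Any two scales $A,B$ have the following properties.

**(S1)** For $\lambda\ge1$ and $v>0$, $\lambda^rA(v)\le A(\lambda v)\le\lambda^{1/3}A(v)$. Hence $v\lesssim v'$ if and only if $A(v)\lesssim A(v')$.

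**(S2)** The functions $v/A(v)$ and $v/(A(v)B(v))$ are increasing and tend to zero as $v\to0^+$. Moreover $A^{-1}\in C^1(\mathbb R)$, and $(A^{-1})'(s)\asymp v/A(v)$ when $|s|=A(v)$.

**(S3)** Let $g=B\circ A^{-1}$ and $g_v(t)=g(tA(v))/B(v)$ for $v>0$. On each bounded interval, $g_v$ and $g_v^{-1}$ have a bound and a modulus of continuity that depend only on $r$ and the interval.

The first two are immediate. For (S3), note that $g_v$ and its inverse are odd, fix $1$, and have logarithmic derivatives $tf'(t)/f(t)$ in $[3r,1/(3r)]$. They are therefore bounded by $|t|^{3r}$ on $[-1,1]$ and uniformly Lipschitz on compact subsets of $(0,\infty)$.

Given scales $A_1,\dots,A_n$, the *size* of $z\in\mathbb R^n$ is $\rho(z)=\max_jA_j^{-1}(|z_j|)$. Let $B$ be a scale or the identity map $\mathrm{id}$. A continuous function $\beta$ on $\mathbb R^n$ has *order $B$* if it is $C^1$ off the origin and

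$$
|\beta|\lesssim B(\rho),\qquad|\partial_j\beta|\lesssim B(\rho)/A_j(\rho).
$$

A *gauge* is a function $U$ of order $\mathrm{id}$ with $U\asymp\rho$. By (S2) its gradient tends to zero at the origin, so it is $C^1$ everywhere.

We will use a smooth maximum on $\mathbb R_+^2$. Let $h(t)=7/12+3t^2/4$ for $|t|\le1/3$ and $h(t)=(1+|t|)/2$ otherwise. Put

$$
\Theta(a,b)=(a+b)\,h\Big(\frac{a-b}{a+b}\Big),\qquad\Theta(0,0)=0 .
$$

Then $\max(a,b)\le\Theta\le a+b$. Off the origin, $\Theta$ is $C^1$ with bounded nonnegative partial derivatives that do not both vanish. Also $\partial_1\Theta>0$ only if $b<2a$, and $\partial_2\Theta>0$ only if $a<2b$.

The first lemma below adds a coordinate that tracks a given function. The next two apply it to construct a state feedback and an observer. The recursions follow the ideas of adding an integrator [3] and of the recursive observer in [1]. Weights with monotone differences are used for state feedback in [23]. We give full proofs because we need constants that are uniform over all scales.

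**Lemma 1.** *Let $U$ be a gauge for $A_1,\dots,A_n$, let $B$ be a scale, let $\beta$ have order $B$, and let $\varepsilon>0$. Give $(z,s)\in\mathbb R^{n+1}$ the scales $A_1,\dots,A_n,B$, and denote its size by $\bar\rho$. There are a gauge $V$, a function $\zeta$ of order $\mathrm{id}$ and constants $c_0,C_0>0$ with the following property. At each $(z,s)\neq0$ there are $a,b\ge0$, not both zero, such that for every velocity*

$$
\dot V\le a\dot U+b\left[\frac{\operatorname{sgn}(s-\beta)\,\dot s}{B(\bar\rho)}+C_0\max_j\frac{|\dot z_j|}{A_j(\bar\rho)}\right].
\tag{8}
$$

*Furthermore:*

*(i) if $a>0$, then $\bar\rho\lesssim\rho$ and $|s-\beta|\le\varepsilon B(\rho)$;*

*(ii) if $b>0$, then $|s-\beta|\ge c_0B(\bar\rho)$ and $\operatorname{sgn}(s-\beta)\,\zeta\gtrsim\bar\rho$.*

*The constants may depend on $\varepsilon$ and on the constants of $U$ and $\beta$, but $c_0$ does not depend on the bounds for the derivatives of $\beta$.*

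**Proof.** With $U/B(U)=0$ at $z=0$, define

$$
\zeta=\big(B^{-1}(s)-B^{-1}(\beta)\big)+(s-\beta)\frac{U}{B(U)} .
$$

Both summands have the sign of $s-\beta$. By (S1) and (S2),

$$
|\zeta|\lesssim\bar\rho\lesssim U+|\zeta|,\qquad
\partial_s\zeta=(B^{-1})'(s)+\frac U{B(U)}\asymp\frac{\bar\rho}{B(\bar\rho)} .
\tag{9}
$$

These estimates do not involve derivatives of $\beta$. For $z\ne0$,

$$
|\partial_j\zeta|\lesssim\frac{\rho}{A_j(\rho)}+\frac{|s|\,\rho}{A_j(\rho)B(\rho)}\lesssim\frac{\bar\rho}{A_j(\bar\rho)} .
$$

The middle expression tends to zero as $z\to0$, locally uniformly in $s$. Thus $\zeta$ is $C^1$ and has order $\mathrm{id}$.

Choose a constant $L\ge1$ with $2B(U)\le L\varepsilon B(\rho)$, and set $V=\Theta(U,L|\zeta|)$. Near any nonzero point where $\zeta=0$ we have $V=U$. Hence $V$ is $C^1$ off the origin, and the estimates above show that it is a gauge. The chain rule gives (8) with

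$$
a=\partial_1\Theta,\qquad b=L\,(\partial_2\Theta)\,(\partial_s\zeta)\,B(\bar\rho).
$$

If $a>0$, then $L|\zeta|<2U$. Thus $\bar\rho\lesssim\rho$ by (9), and $|s-\beta|\le|\zeta|B(U)/U\le\varepsilon B(\rho)$.

If $b>0$, then $U<2L|\zeta|$, so $|\zeta|\gtrsim\bar\rho$. The function $\zeta$ vanishes at $s=\beta$, so the mean value theorem and (9) give $|\zeta|\lesssim|s-\beta|\,\bar\rho/B(\bar\rho)$. This proves (ii), using only $L$, (9) and the bound on $|\beta|$. ∎

**Lemma 2.** *Let $X_1,\dots,X_{n+1}$ be scales such that $X_{k+1}(v)/X_k(v)$ is nondecreasing in $k$ for each $v>0$. There are a gauge $U$ for $X_1,\dots,X_n$, a function $\alpha$ of order $X_{n+1}$ and a constant $\varepsilon>0$ such that $\dot U<0$ whenever $x\ne0$ and*

$$
|\dot x_k-x_{k+1}|\le\varepsilon X_{k+1}(\rho(x)),\quad k=1,\dots,n,\qquad\text{where }x_{n+1}=\alpha(x).
\tag{10}
$$

**Proof.** For $n=1$ take $U=X_1^{-1}(|x_1|)$, $\alpha=-X_2\circ X_1^{-1}$ and $\varepsilon=1/2$.

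Suppose that $U,\alpha,\varepsilon$ have been found for $z=(x_1,\dots,x_n)$. Apply Lemma 1 with $s=x_{n+1}$, $B=X_{n+1}$, $\beta=\alpha$ and tolerance $\varepsilon/2$. For a constant $G$ to be chosen, put

$$
\alpha^+=-G\,X_{n+2}(V)\,\zeta/V,\qquad\alpha^+(0)=0.
$$

This function has order $X_{n+2}$. Consider a velocity satisfying (10) in dimension $n+1$, with feedback $\alpha^+$ and tolerance $\varepsilon^+\le1$.

Where $a>0$, we have $\bar\rho\lesssim\rho$ and $|s-\alpha|\le\frac\varepsilon2X_{n+1}(\rho)$. For small $\varepsilon^+$, the velocity $\dot z$ therefore satisfies (10) in dimension $n$, and $\dot U<0$.

Where $b>0$, we have $\operatorname{sgn}(s-\alpha)\dot s\le-(c_1G-1)X_{n+2}(\bar\rho)$ for a constant $c_1>0$. Also

$$
\frac{|\dot z_j|}{X_j(\bar\rho)}\le\frac{2X_{j+1}(\bar\rho)}{X_j(\bar\rho)}\le\frac{2X_{n+2}(\bar\rho)}{X_{n+1}(\bar\rho)} .
$$

The bracket in (8) is negative if $c_1G>1+2C_0$. Thus $\dot V<0$, which completes the induction. ∎

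**Lemma 3.** *Let $E_1,\dots,E_{n+1}$ be scales such that $\omega=E_{k+1}/E_k$ does not depend on $k$. There are a gauge $U$ for $E_1,\dots,E_n$, continuous functions $q_1,\dots,q_n$ with $|q_k(y)|\lesssim E_{k+1}(E_1^{-1}(|y|))$, and a constant $\varepsilon>0$ with the following property. Put $\tilde x_{n+1}=0$. Then $\dot U<0$ whenever $\tilde x\in\mathbb R^n\setminus\{0\}$ and*

$$
|\nu|\le\varepsilon E_1(\rho(\tilde x)),\qquad
|\dot{\tilde x}_k-\tilde x_{k+1}+q_k(\tilde x_1+\nu)|\le\varepsilon E_{k+1}(\rho(\tilde x)),\quad k=1,\dots,n.
\tag{11}
$$

**Proof.** Let $g=E_2\circ E_1^{-1}$. For $n=1$ take $U=E_1^{-1}(|\tilde x_1|)$ and $q_1=g$. If $\varepsilon\le1/2$, then $\operatorname{sgn}(\tilde x_1)\,g(\tilde x_1+\nu)\gtrsim E_2(\rho)$, so any sufficiently small $\varepsilon$ works.

Let $n\ge2$. By induction there are $U$, $\tilde q_2,\dots,\tilde q_n$ and $\varepsilon$ for $z=(\tilde x_2,\dots,\tilde x_n)$ and the scales $E_2,\dots,E_{n+1}$. In the rest of the proof, $\rho$ denotes the size of $z$. Put $\beta_0=g^{-1}(\tilde x_2)$, so that $|\beta_0|\le E_1(\rho)$. By (S3) there is a constant $\varepsilon_1\in(0,1]$ such that

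$$
|s'-\beta_0|\le3\varepsilon_1E_1(\rho)\quad\Longrightarrow\quad|g(s')-\tilde x_2|\le\varepsilon E_2(\rho).
\tag{12}
$$

Let $c_0$ be the constant of Lemma 1 for $B=E_1$, tolerance $\varepsilon_1$ and functions with $|\beta|\le E_1(\rho)$.

The function $\beta_0$ need not be differentiable where $\tilde x_2=0$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$, and put

$$
\beta=\beta_0\,\chi\big(\beta_0/(\delta E_1(U))\big),\qquad\beta(0)=0.
$$

Fix the constant $\delta>0$ so small that $|\beta-\beta_0|\le\min(\varepsilon_1,c_0/3)E_1(\rho)$. On the support of $\beta$ we have $|\tilde x_2|\asymp E_2(\rho)$, so $\beta$ has order $E_1$. Let $V(z,s)$ be given by Lemma 1. For a constant $G\ge1$, define

$$
U^+(\tilde x)=V(z,G\tilde x_1),\qquad q_1(y)=g(Gy),\qquad q_k(y)=\tilde q_k(g(Gy))\quad(k\ge2).
$$

Then $U^+$ is a gauge and the $q_k$ have the required growth.

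Consider a velocity satisfying (11) with a tolerance $\varepsilon^+$ such that $G\varepsilon^+\le\min(1,c_0/3)$. Put $s=G\tilde x_1$ and $s'=s+G\nu$. The size of $\tilde x$ is at most $\bar\rho=\bar\rho(z,s)$. Hence $|s'|\le2E_1(\bar\rho)$ and $|\dot{\tilde x}_k|\lesssim E_{k+1}(\bar\rho)$ for $k\ge2$, with constants independent of $G$.

Where $b>0$, we have $\operatorname{sgn}(s-\beta)(s'-\beta_0)\ge\frac{c_0}3E_1(\bar\rho)$. By (S3),

$$
\operatorname{sgn}(s-\beta)\,\big(g(s')-\tilde x_2\big)\ge c_1E_2(\bar\rho)
$$

for a constant $c_1>0$. If $\varepsilon^+\le c_1/2$, the bracket in (8) is at most $(C_1-Gc_1/2)\,\omega(\bar\rho)$, where $C_1$ and $c_1$ do not depend on $G$. Fix $G$ so that this is negative.

Where $a>0$, we have $\bar\rho\lesssim\rho$. Decrease $\varepsilon^+$ so that, at such points, $|G\nu|\le\varepsilon_1E_1(\rho)$ and $\varepsilon^+E_{k+1}(\bar\rho)\le\varepsilon E_{k+1}(\rho)$. By (12), $g(s')=\tilde x_2+\nu'$ with $|\nu'|\le\varepsilon E_2(\rho)$. The induction hypothesis gives $\dot U<0$.

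It follows from (8) that $\dot U^+<0$. ∎

### 3.2. A Necessary Condition for Centralized Controllers

The next proof lets the interconnection exploit past peaks of the state, an idea familiar from necessity proofs in $\ell_1$ robust control [9]. It then uses test functions as in the Landau–Kolmogorov interpolation inequalities.

**Theorem 4.** *There is a constant $K_0$, depending only on $\bar n$ and $\bar p$, such that if Problem 2 has a solution, then Condition 1 holds and $\kappa(c)\ge1/K_0$.*

**Proof.** *Step 1: a run whose peaks cannot be doubled.* Fix $R>0$, and let $\mathcal R$ be the set of admissible runs with $\|(d,\nu)\|\le R$. On a finite interval, admissibility with some delay means that (2) holds with $[0,t]$ in place of $[t-\tau,t]$.

The peaks $P_{ik}=\|x_{ik}\|_{[0,T]}$ of a run in $\mathcal R$ are at most $\gamma(R)$, and they do not decrease when the run is extended. Start with any run in $\mathcal R$. If some extension in $\mathcal R$ more than doubles a peak, pass to that extension and repeat. Each peak can become positive once and can then double only finitely often, so the process stops. We obtain a run on some $[0,T]$, with peak vector $P$, all of whose extensions in $\mathcal R$ satisfy $|x_{ik}|\le2P_{ik}$ almost everywhere.

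Fix a subsystem and omit its index. For a segment $J$ and $k\in J$, define a budget $D_J(k)$ as follows. If $k=\min J$, it is $R$. Otherwise it is the largest of $R$ and the numbers $c_eP^{p_e}$ for the terms $e$ of equation $k-1$.

For $k\ge2$, any signal bounded by $D_J(k)$ can be applied after time $T$ as $w_{k-1}+d_{k-1}$ without leaving $\mathcal R$. We use $d_{k-1}$ if the budget is $R$, and $w_{k-1}$ otherwise. In the extensions below, all perturbations that are not mentioned are zero.

Write $\theta=(l-k)/(l-j)$. We claim that, for a constant $C\ge1$ depending only on $\bar n$,

$$
D_J(k)\le CP_k\qquad(k\in J),
\tag{13}
$$

$$
D_J(k)\le CP_j^{\theta}P_l^{1-\theta}\qquad(k\in J,\ \ 1\le j<k<l\le n+1),
\tag{14}
$$

$$
D_J(j)^\theta D_J(l)^{1-\theta}\le CP_k\qquad(j<k<l\text{ in }J).
\tag{15}
$$

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$, and put $\varphi_\lambda(t)=\varphi(\lambda(t-T))$ for $\lambda>0$. No derivative of $\varphi$ vanishes identically.

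*Step 2: motions that the sensors cannot detect.* Let $j\le k<l$ belong to $J$. Set

$$
\lambda^{l-j}=\frac{D_J(l)}{D_J(j)},\qquad A=\frac{D_J(j)}{\max_{0\le m\le\bar n}\|\varphi^{(m)}\|_\infty}.
$$

Extend the run to $T+1/\lambda$ with zero perturbations. Construct a second extension by adding $A\varphi_\lambda^{(m-j)}$ to $x_m$ for $j\le m<l$, leaving all other states and all inputs unchanged.

The new signals solve (1) if we apply $A\varphi_\lambda^{(l-j)}$ in equation $l-1$ and, when $j>1$, apply $-A\varphi_\lambda$ in equation $j-1$. Both perturbations are within their budgets. Among the changed states only $x_j$ can be measured, and only if $j=\min J$. In that case we apply the noise $\nu_j=-A\varphi_\lambda$, which is bounded by $R$.

The two extensions have the same $(y,u)$, so both are runs in $\mathcal R$. Comparing their $k$-th states gives

$$
A\lambda^{k-j}\|\varphi^{(k-j)}\|_\infty\le4P_k .
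$$

This proves (15). Taking $j=k=1$ and $l=2$ proves (13) for $k=1$.

*Step 3: perturbations that the input cannot reject.* Let $k\in J$, $1\le j<k\le l\le n+1$ and $\lambda>0$. Apply

$$
f=D_J(k)\operatorname{sgn}\varphi_\lambda^{(l-k)}
$$

in equation $k-1$. Whatever the input does, $x_j^{(l-j)}=x_l+f^{(l-k)}$ in the sense of distributions on $(T,T+1/\lambda)$. Testing against $\varphi_\lambda$ gives

$$
D_J(k)\,\|\varphi^{(l-k)}\|_{L^1}\le2P_j\lambda^{k-j}\|\varphi^{(l-j)}\|_{L^1}+2P_l\lambda^{k-l}\|\varphi\|_{L^1}.
$$

For $l=k$, letting $\lambda\to0$ proves (13) for $k\ge2$. In particular, all peaks are positive. For $l>k$, the choice $\lambda^{l-j}=P_l/P_j$ proves (14).

*Step 4: construction of a profile.* Let $\xi$ be the greatest convex minorant of $\log(CP_k)$ on $\{1,\dots,n+1\}$. Let $\bar\eta$ be the least concave majorant of $\log D_J$ on $J$. The value of either envelope at a point is the original value or the value of a chord across that point. Therefore (13)–(15) give

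$$
\log D_J(k)\le\xi_k,\qquad\bar\eta_k\le\log(CP_k)\qquad(k\in J).
$$

Let $k$ be the smallest minimizer of $\xi-\bar\eta$ on $J$. If $k$ is an endpoint of $J$, then $\bar\eta_k=\log D_J(k)$. Otherwise the second difference of $\xi-\bar\eta$ at $k$ is positive. One of the envelopes then has a corner at $k$, so $\xi_k=\log(CP_k)$ or $\bar\eta_k=\log D_J(k)$. In every case $\xi_k\ge\bar\eta_k$. Hence $\bar\eta\le\xi$ throughout $J$.

By separation of convex sets, applied to the piecewise linear interpolants, there is an affine $\eta_J$ with $\bar\eta\le\eta_J\le\xi$ on $J$. Doing this for all subsystems and segments gives a profile $\pi(R)$. We have $\eta_{J_e,k_e+1}\ge\log(c_eP^{p_e})$ and $\xi_{ik}\le\log(CP_{ik})$. Thus, with $K_0=C^{\bar p}$,

$$
\sigma_e(\pi(R))\ge\log(c_e/K_0)\qquad\text{for all }e.
\tag{16}
$$

This shows that $\kappa(c)\ge1/K_0$. Moreover, all entries of $\pi(R)$ lie in $[\log R,\ \log(C\gamma(R))]$.

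*Step 5: large and small $R$.* The profiles satisfying (16) form a nonempty polyhedron that does not depend on $R$. By the Minkowski–Weyl theorem, it is the sum of a bounded set and its recession cone. That cone consists of the profiles with nonnegative slacks.

All entries of $\pi(R)$ tend to $+\infty$ as $R\to\infty$, and to $-\infty$ as $R\to0$. The cone therefore contains a profile with positive entries and a profile with negative entries. This is Condition 1. ∎

**Remark 3.** The bound $\kappa(c)\ge1/K_0$ does not rely on disturbances or noise. Let $d=\nu=0$, and start all runs from a fixed plant state with nonzero entries. Suppose that the admissible runs have uniformly bounded states and inputs, and that some closed-loop solution with $w=0$ tends to the origin. Along that solution no $u_i$ vanishes almost everywhere, so Step 1 can start from a run with positive peaks. Steps 2 and 3 prove the instances of (13)–(15) whose budgets are supplied by $w$. Every other instance has a positive power of $R$ on its left side, and holds when the auxiliary number $R$ is small enough. Step 4 then applies unchanged.

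### 3.3. Constructive Decentralized Stabilization

Assume Condition 1. Multiply $\pi^+$ and $\pi^-$ by positive numbers so that their entries have modulus at most $1/3$, and let $r$ be the smallest modulus. For linear growth the constant profiles $\pm1/3$ have zero slacks, so Condition 1 always holds with $r=1/3$.

**Theorem 5.** *Suppose that Condition 1 holds. There is a constant $K$, depending only on $\bar n$, $\bar p$ and $r$, such that if $\kappa(c)>K$, then Problem 1 is solved by a controller certified by an OCVLF.*

**Proof.** *Step 1: the scales.* The constant $K$ is specified in Step 3. Choose a profile $\pi^*$ with $\sigma_e(\pi^*)\ge\log(Kc_e)$ for all $e$. For $v>0$ put

$$
\pi(v)=\pi^*+\log(1+v)\,\pi^++\log(1+1/v)\,\pi^- .
\tag{17}
$$

This is a profile, and its slacks are at least those of $\pi^*$. Denote its entries by $\log X_{ik}(v)$ and $\log E_{Jk}(v)$. Since

$$
v\,\pi'(v)=\frac v{1+v}\,\pi^++\frac1{1+v}\,(-\pi^-),
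$$

all $X_{ik}$ and $E_{Jk}$ are scales. They satisfy the hypotheses of Lemmas 2 and 3, respectively. In addition,

$$
E_{Jk}\le X_{ik}\quad\text{on each segment }J\text{ of }\mathscr S_i,\qquad
c_eX(v)^{p_e}\le K^{-1}E_{J_e,k_e+1}(v).
\tag{18}
$$

*Step 2: the local controller.* Fix a subsystem and omit its index. Lemma 2 gives a gauge $U_0$ and a feedback $\alpha$. For each segment $J=\{m,\dots,m'\}$, Lemma 3 gives a gauge $U_J$ and functions $q_{Jk}$ for $m\le k<m'$. Let $\varepsilon$ be the smallest of the tolerances in these lemmas. With the convention $y_{n+1}=u$, the controller is

$$
\begin{aligned}
\dot{\hat x}_k&=\hat x_{k+1}+q_{Jk}(y_m-\hat x_m),\qquad m\le k<m'-1,\\
\dot{\hat x}_{m'-1}&=y_{m'}+q_{J,m'-1}(y_m-\hat x_m),\\
u&=\alpha(\hat x).
\end{aligned}
\tag{19}
$$

It has the form (3). Let $\tilde x=x-\hat x$ and $\tilde x_J=(\tilde x_m,\dots,\tilde x_{m'-1})$. The vector $\tilde x_J$ obeys the equations of Lemma 3, with noise $\nu_m$ and perturbations $w_k+d_k$. If $m'\le n$, its last equation has the further perturbation $-\nu_{m'}$. Let $\rho_0$ and $\rho_J$ be the sizes of $x$ and $\tilde x_J$.

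For a constant $H\ge1$, combine the functions $U_0(x)$ and $HU_J(\tilde x_J)$ into one function $V$ by successive applications of $\Theta$. The function $V$ is positive definite, proper and at least as large as each of its arguments. It is $C^1$, because $\Theta$ has bounded gradient and its arguments have zero gradient wherever they vanish.

Where $V>0$, the derivative $\dot V$ is a combination of the derivatives of the arguments with nonnegative weights, not all zero. Call an argument *active* if its weight is positive. By the properties of $\Theta$, an active argument is at least $3^{-\bar n}V$.

Suppose that $U_0$ is active. Then $H\rho_J\lesssim V\lesssim\rho_0$ for every $J$. By (18) and (S1),

$$
|\tilde x_k|\lesssim H^{-r}X_k(\rho_0),
$$

with a constant independent of $H$. For large $H$, all points between $x$ and $\hat x$ have size comparable to $\rho_0$. The mean value theorem gives $|\alpha(\hat x)-\alpha(x)|\lesssim H^{-r}X_{n+1}(\rho_0)$. Fix $H$ so that this difference is at most $\frac\varepsilon2X_{n+1}(\rho_0)$.

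We now restore the index $i$. At every state, $|x_{ik}|$ and $|\tilde x_{ik}|$ are $\lesssim X_{ik}(V_i)$ for $k\le n_i$, and hence so is $|\hat x_{ik}|$. Since $\alpha_i$ has order $X_{i,n_i+1}$, there is a constant $C\ge1$ with

$$
|x_{ik}|\le CX_{ik}(V_i),\qquad k=1,\dots,n_i+1 .
\tag{20}
$$

With $H$ fixed, the size associated with any active argument is comparable to $V_i$. Consequently there is a constant $\delta>0$ for which the bounds

$$
\begin{aligned}
|w_{ik}+d_{ik}|&\le\delta E_{J,k+1}(V_i)&&(k,k+1\in J),\\
|\nu_{im}|&\le\delta E_{Jm}(V_i)&&(m\in\mathcal M_i\cap J),
\end{aligned}
\tag{21}
$$

imposed on all segments of $\mathscr S_i$, imply (10) if $U_0$ is active and (11) for every active $HU_J$. Thus (21) and $V_i>0$ imply $\dot V_i<0$.

The states and perturbations that satisfy (21), with $V_i$ in a compact subinterval of $(0,\infty)$, form a compact set. So there is a continuous function $a_0>0$ on $(0,\infty)$ such that (21) implies $\dot V_i\le-a_0(V_i)$ for every $i$ with $V_i>0$.

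*Step 3: the network.* The constants $C$ and $\delta$ depend only on $\bar n$ and $r$. Set

$$
K=2(2C)^{\bar p}/\delta .
$$

Let $W(t)=\max_j\|V_j\|_{[t-\tau,t]}$. If $W(t)\le2V_i(t)$, then (2), (20), (S1) and (18) give

$$
|w_{ik}|\le(2C)^{\bar p}\max_{e:\,(i_e,k_e)=(i,k)}c_eX(V_i)^{p_e}\le\tfrac\delta2E_{J,k+1}(V_i).
$$

Let $\Delta$ be a bound on $|(d,\nu)|$, and put $\gamma_0(\Delta)=\max_{J,k}E_{Jk}^{-1}(2\Delta/\delta)$. We have shown that, almost everywhere,

$$
V_i>0,\quad V_i\ge\max\{W/2,\ \gamma_0(\Delta)\}\quad\Longrightarrow\quad\dot V_i\le-a_0(V_i).
\tag{22}
$$

The estimate (4) now follows by a Razumikhin argument; cf. [18]. Let $\ell>0$ satisfy $\ell\ge\max\{W(t_0),2\gamma_0(\Delta)\}$. As long as $W\le2\ell$, (22) prevents every $V_i$ from rising above $\ell$. By continuity, $W\le\ell$ for all $t\ge t_0$.

Each $V_i$ then decreases at a rate of at least $a_\ell=\min_{[\ell/2,\ell]}a_0$ while it exceeds $\ell/2$. Hence $W\le\ell/2$ after time $t_0+\tau+\ell/(2a_\ell)$.

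Repeating this argument shows that $W(t)\le\max\{W(0),2\gamma_0(\Delta)\}$ for all $t\ge0$. It also shows that, for each $\epsilon>0$, $W(t)\le\max\{\epsilon,2\gamma_0(\Delta)\}$ after a time depending only on $\epsilon$, $\tau$ and a bound on $W(0)$. These two statements give a $\mathcal{KL}$ estimate for $W$ with gain $2\gamma_0$. Since the $V_i$ are positive definite and proper, (4) follows with $\gamma$ independent of $\tau$.

*Step 4: the OCVLF.* Let $d=\nu=0$ and $\tau=0$, so that $W=\max_jV_j$. By compactness of sublevel sets, $\dot V_i\le b_0(W)$ for some continuous positive function $b_0$ on $\mathbb R_+$. Put

$$
\psi(v)=v^2e^{-1/v},\qquad\psi(0)=0,\qquad Z_i=\psi(V_i).
$$

The derivative $\psi'(v)=(2v+1)e^{-1/v}$ is increasing. Choose a positive definite $1$-Lipschitz function $a_1$ and a smooth nondecreasing function $\Gamma\ge1$ on $\mathbb R_+$ such that, for $v>0$,

$$
2a_1(\psi(v))\le\psi'(v)a_0(v),\qquad\psi'(v/2)\,b_0(v)\le\Gamma(\psi(v))\,\psi(v).
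$$

The second choice is possible because $\psi'(v/2)/\psi(v)=(v+1)v^{-2}e^{-1/v}$ is bounded near zero. With $\bar z=\max_jz_j$, define

$$
\Lambda_i(z)=-a_1(z_i)+2\Gamma(\bar z)(\bar z-z_i).
$$

This map is locally Lipschitz and quasimonotone, and $\Lambda(0)=0$. The comparison system leaves $\mathbb R^N_+$ invariant, and along its solutions the right derivative of $\bar z$ is $-a_1(\bar z)$. Its origin is therefore globally asymptotically stable.

Consider a nonzero state. If $V_i\ge W/2$, then (22) gives $\dot Z_i\le-2a_1(Z_i)<\Lambda_i(Z)$. If $V_i<W/2$, then $a_1(Z_i)\le Z_i\le\bar Z/4$, and

$$
\dot Z_i\le\Gamma(\bar Z)\bar Z<-\tfrac14\bar Z+\tfrac32\Gamma(\bar Z)\bar Z\le\Lambda_i(Z).
$$

This proves (5). ∎

### 3.4. The Stabilizability Test

Let $\kappa_{\rm cen}(c)$ be the supremum of the numbers $\lambda>0$ for which Problem 2 is solvable with coefficients $\lambda c$. Define $\kappa_{\rm dec}(c)$ in the same way for solutions of Problem 1 certified by an OCVLF. The supremum of the empty set is taken to be zero.

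**Theorem 6.** *Consider the network (1), (2).*

*(a) If Condition 1 fails, then $\kappa_{\rm dec}(c)=\kappa_{\rm cen}(c)=0$ for all $c$.*

*(b) If Condition 1 holds, then for all $c$*

$$
K^{-1}\kappa(c)\le\kappa_{\rm dec}(c)\le\kappa_{\rm cen}(c)\le K_0\,\kappa(c),
$$

*where $K_0$ and $K$ are the constants of Theorems 4 and 5. For linear growth, Condition 1 holds automatically and both constants depend only on $\bar n$.*

*(c) The following statements are equivalent.*

1. *For every $c$, Problem 2 is solved by some centralized controller.*
2. *Conditions 1 and 2 hold.*
3. *For every $c$, Problem 1 is solved by a decentralized controller certified by an OCVLF.*

**Proof.** Every solution of Problem 1 solves Problem 2. Parts (a) and (b) follow by applying Theorems 4 and 5 to the coefficients $\lambda c$ and using $\kappa(\lambda c)=\kappa(c)/\lambda$. Part (c) follows from (a) and (b), because Condition 2 is equivalent to $\kappa(c)=\infty$. ∎

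When each chain has one sensor, the obstruction has a simple form.

**Corollary 7.** *Suppose that $\mathcal M_i=\{1\}$ for all $i$. Call $\lambda\in\mathbb R_+^{\mathcal E}$ balanced if $\sum_e\lambda_e=1$ and, for every $i$,*

$$
\sum_{e:\,i_e=i}\lambda_e=\sum_{e}\sum_l\lambda_e\,p_{e,il},\qquad
\sum_{e:\,i_e=i}(k_e+1)\lambda_e=\sum_e\sum_l l\,\lambda_e\,p_{e,il}.
$$

*Then $\kappa(c)$ is the infimum of $\prod_ec_e^{-\lambda_e}$ over balanced $\lambda$, with $\inf\emptyset=\infty$. In particular, for linear growth, Problem 1 is solvable for every $c$ if and only if no balanced $\lambda$ exists.*

**Proof.** Each subsystem has one segment. Replacing $\xi$ by $\eta$ does not decrease any slack, so we may take $\xi_{ik}=\eta_{Jk}=a_i+b_ik$ with $a_i,b_i$ unrestricted. The displayed equations say that $\sum_e\lambda_e\sigma_e$ vanishes identically in these variables. The formula is then linear programming duality for (7). The last claim follows from Theorem 6. ∎

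**Remark 4.** For linear growth, the first balance equation says that $\lambda$ is a circulation on the interconnection graph, as in a cyclic small-gain condition. The second selects the circulations whose gain cannot be changed by making subsystems faster or slower.

For a single chain with one sensor, a linear term in $x_l$ in equation $k$ has slack $b(k+1-l)$. Every strength can therefore be tolerated exactly when all terms have $l\le k$ or all terms have $l\ge k+2$. These are the classical feedback and feedforward forms.

## 4. Examples

The first example shows the effect of one sensor on an entire network. The second gives a sharp nonlinear growth threshold. In both, norms are taken over the delay window.

**Example 1.** Consider a ring of $N\ge3$ triple integrators, indexed modulo $N$, with $\mathcal M_i=\{1\}$, $w_{i2}=0$ and

$$
|w_{i1}|\le c\,\|x_{i-1,3}\|,\qquad|w_{i3}|\le c'\,\|x_{i+1,3}\| .
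$$

The profile $\xi_{ik}=\eta_{Jk}=bk$ has slacks $-b$ and $b$ on the two families of terms. Either family alone can therefore be tolerated at any strength.

When both are present, equal weights on all terms are balanced. Corollary 7 gives $\kappa\le(cc')^{-1/2}$, and the choice $b=\frac12\log(c'/c)$ gives equality. By Theorems 4 and 5, a decentralized solution exists if $cc'<K^{-2}$, and no centralized solution exists if $cc'>K_0^2$. Neither constant depends on $N$.

Now add one sensor to the ring, taking $\mathcal M_0=\{1,2\}$. Put $t_i=i(N-i)$ for $0\le i\le N$. For $1\le i<N$, let $\xi_i=\eta_i$ be the affine sequence with

$$
(\xi_{i2},\xi_{i3},\xi_{i4})=(t_{i-1}+1,\ t_i,\ t_{i+1}+1).
$$

Such a sequence exists because $t_{i-1}+t_{i+1}+2=2t_i$. For subsystem $0$ take

$$
\xi_0=(2N,N,0,N),\qquad\eta_{\{1,2\}}=(2N,N),\qquad\eta_{\{2,3,4\}}=(-N,0,N).
$$

This is a profile, and all its slacks equal $1$. Thus one extra sensor, read only by its own subsystem, makes the whole ring stabilizable for all $c$ and $c'$.

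**Example 2.** Consider two double integrators with $\mathcal M_1=\mathcal M_2=\{1\}$, $w_{12}=w_{21}=0$ and

$$
|w_{11}|\le c_1\|x_{22}\|^p,\qquad|w_{22}|\le c_2\|x_{12}\|^q\|x_{21}\|^h,
$$

where $p,q>0$ and $h\ge0$. Both interconnections depend on unmeasured states, and the first is unmatched. As in Corollary 7, it suffices to consider affine $\xi_i=\eta_i$. The slacks are

$$
\sigma_1=\xi_{12}-p\xi_{22},\qquad\sigma_2=\xi_{23}-q\xi_{12}-h\xi_{21}.
$$

Condition 2 holds with $\xi_1=(1,1,1)$ and $\xi_2=(-q-1,0,q+1)$. A profile $\pi^-$ is given by $\xi_1=(-p,-p,-p)$ and $\xi_2=(\epsilon-2,-1,-\epsilon)$ for small $\epsilon>0$.

Any profile $\pi^+$ must satisfy $pq\,\xi_{22}\le\xi_{23}<2\xi_{22}$, so $pq<2$. Conversely, if $pq<2$, then $\xi_1=(p,p,p)$ and $\xi_2=(\epsilon,1,2-\epsilon)$ define such a profile for small $\epsilon$.

Hence Problem 1 is solvable at every strength when $pq<2$. When $pq\ge2$, even Problem 2 is unsolvable, however small the coefficients are. If $x_{22}$ is also measured, the convex sequence $\xi_2=(1,1,1+pq+h)$ can be used in $\pi^+$, and the restriction on the exponents disappears.

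## 5. Conclusion

For integrator networks with monomial interconnection bounds, linear programming decides whether input-to-state stabilization with a delay-independent gain is possible at no strength, at some strength, or at every strength. The answer is the same for arbitrary well-posed centralized controllers and for continuous decentralized controllers certified by an OCVLF. Their tolerable strengths differ by a factor independent of the coefficients, which we have not tried to optimize.

The necessary conditions concern the whole uncertainty class (2), including its delays. They do not apply to a single known interconnection, which a controller might cancel or exploit. Memoryless uncertainty and subsystems with zero dynamics remain to be studied.
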